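# THE VALUE OF EARLY STOPPING IN AGENT EVALUATION: WHEN IT HELPS, BY HOW MUCH, AND WITH HOW MANY CHECKPOINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly stopping an agent's runs and reweighting the survivors can lower the variance of a benchmark score at a fixed cost. How large can this gain be, and how elaborate must a policy be to obtain it? Existing theory for the ACES estimator tests whether the gain is nonzero, provided that the starting probabilities stay away from their bounds. We strengthen this test to a sharp inequality that needs no such condition. If the best policy with one stopping checkpoint multiplies the variance of task selection by $t^2$, then the best of all policies multiplies it by a factor between $\Psi(t)^2$ and $t^2$, where $\Psi$ is an explicit elliptic integral. Neither bound can be improved at any $t$. We also characterize the exact worst-case loss from using only $m$ checkpoints and show that it decays as $m^{-2}$, with an explicit optimal constant. The results allow unbounded run lengths, arbitrary history dependence, miscalibrated predictors, and any probability floor.

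## 1 Introduction

Much of the cost of evaluating an agent goes into long runs whose outcomes become predictable well before they end. An evaluator can save this cost by choosing which tasks to start (Wu et al., 2026) or by ending runs early (Shi et al., 2026). ACES (Anonymous, 2026) does both at random and reweights its observations, so that the estimated success rate remains unbiased.

Proposition 2 of that paper identifies when stopping adds anything to task selection. Suppose that the optimal starting probabilities stay away from both one and the probability floor. Then stopping helps exactly when the ratio of remaining prediction error to remaining cost can fall below its initial value. Its proof shows that if any policy helps, then one with a single stopping opportunity helps.

This statement does not measure the gain. It leaves open whether an elaborate policy could halve the variance when every single stopping opportunity saves at most one percent. It also excludes budgets at which some tasks are always started or sit at the floor. We resolve both points.

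- **A sharp quantitative theorem.** We find the best possible bounds on the gain of the optimal policy in terms of the gain from one checkpoint (Theorem 1). In the example above, no policy saves more than 4.2%.
- **No interior assumption.** The bounds hold at every nontrivial budget. Their zero-gain case gives a necessary and sufficient criterion that contains the earlier one (Corollary 1).
- **The price of few checkpoints.** For every $m$, the worst-case loss from using only $m$ checkpoints equals the value of a one-dimensional quantization problem. We solve it exactly for $m=1$ and to leading order as $m\to\infty$ (Theorem 2).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem setup: Measuring the value of early stopping

We use the model of Anonymous (2026). Tasks are independent and identically distributed. A run reveals increasing histories $\mathcal H_0,\mathcal H_1,\ldots$ and ends at a stopping time $T\ge1$ with outcome $Y\in\{0,1\}$. Stage $s$ costs $C_s\ge0$. A fixed predictor reports $p_s\in[0,1]$ from $\mathcal H_s$, with $p_T=Y$. The remaining error and remaining cost are

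$$r_s=\mathbb E[(Y-p_s)^2\mid\mathcal H_s],\qquad k_s=\mathbb E\Big[\sum_{j=s+1}^TC_j\Bigm|\mathcal H_s\Big],\qquad r_T=k_T=0.$$

A policy is an adapted sequence $1\ge Q_0\ge\cdots\ge Q_{T-1}\ge\epsilon>0$, where $Q_s$ is the cumulative probability of executing stage $s+1$. If $R_s$ indicates that stage $s$ is executed, the ACES score is

$$\psi=p_0+\sum_{s<T}\frac{R_{s+1}}{Q_s}(p_{s+1}-p_s).$$

It is unbiased for $\mathbb EY$. By Equation (6) of that paper, its variance is $\operatorname{Var}Y-\mathbb Er_0+V(Q)$ and its expected cost is $K(Q)$, where

$$V(Q)=\mathbb E\Big[\frac{r_0}{Q_0}+\sum_{s=1}^{T-1}\Big(\frac1{Q_s}-\frac1{Q_{s-1}}\Big)r_s\Big],\qquad K(Q)=\mathbb E\sum_{s<T}Q_sC_{s+1}.\tag{1}$$

We minimize $V$ subject to a per-task budget $K\le\bar B$, and call $V$ the variance of the policy. Remark 1 covers the full score variance. The ratio test mentioned above asks whether

$$r_s/k_s<r_0/k_0\quad\text{with positive probability on }\{s<T\},\text{ for some }s\ge1.\tag{2}$$

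## 3 Checkpoint policies

### 3.1 Where to stop

An *$m$-checkpoint policy* consists of stopping times $0=\tau_0\le\tau_1\le\cdots\le\tau_{m+1}=T$ and $\mathcal H_0$-measurable levels $1\ge q_1\ge\cdots\ge q_{m+1}\ge\epsilon$. It sets $Q_s=q_i$ for $\tau_{i-1}\le s<\tau_i$, so a started run can be stopped only at $\tau_1,\ldots,\tau_m$. The case $m=0$ is task selection. Summation by parts gives

$$V=\mathbb E\sum_i\frac{v_i}{q_i},\qquad K=\mathbb E\sum_ic_iq_i,\tag{3}$$

where $v_i=\mathbb E[r_{\tau_{i-1}}-r_{\tau_i}\mid\mathcal H_0]$ and $c_i=\mathbb E[k_{\tau_{i-1}}-k_{\tau_i}\mid\mathcal H_0]\ge0$. For a miscalibrated predictor, $v_i$ can be negative.

### 3.2 What to compare

The evaluator may draw one of finitely many policies independently for each task, which averages both $V$ and $K$. Let $V_m$ be the infimum of $V$ within budget over such mixtures of $m$-checkpoint policies. Let $V_\infty$ be the infimum within budget over all policies. Mixing has no effect for $m=0$ or $m=\infty$, since averaging $1/Q$ preserves $V$ and does not increase $K$. Define

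$$\rho_m=\sqrt{V_m/V_0},\qquad\text{so that}\qquad \rho_\infty\le\cdots\le\rho_2\le\rho_1\le1.$$

### 3.3 How to round

Reducing the number of checkpoints amounts to rounding probabilities to a few levels. For a *codebook* $0<w_0\le\cdots\le w_m<\infty$, put

$$\ell_w(z)=\min_j\{z/w_j+(1-z)w_j\},\qquad z\in[0,1].$$

For probability laws $\pi$ on $[0,1]$, define

$$N(\pi)=\int2\sqrt{z(1-z)}\,d\pi,\qquad N_m(\pi)=\inf_w\int\ell_w\,d\pi,\qquad\Phi_m(x)=\sup_{N(\pi)\le x}N_m(\pi).\tag{4}$$

If $\pi$ has mean $1/2$, then $N$ and $N_m$ are the Hellinger affinities of the laws $2z\,d\pi$ and $2(1-z)\,d\pi$ before and after optimal quantization to $m+1$ levels.

## 4 Theoretical Investigation

We need one assumption.

**Assumption 1 (Regular runs and a nontrivial budget).** Almost surely $T<\infty$, $r_0>0$, and $k_s>0$ for $s<T$. Also $\epsilon\,\mathbb Ek_0<\bar B<\mathbb Ek_0<\infty$.

The conditions on runs are those of Anonymous (2026). The budget exceeds the cost of the cheapest policy but does not pay for complete evaluation. Pointwise minimization of $V+\lambda K$ shows that optimal task selection is

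$$\widetilde Q=\operatorname{clip}_{[\epsilon,1]}\sqrt{r_0/(\lambda k_0)},\tag{5}$$

for any $\lambda>0$ with $K(\widetilde Q)=\bar B$. Such a $\lambda$ exists by continuity, and we call it a *multiplier*. The allocation is *interior* if $\epsilon<\widetilde Q<1$ almost surely.

Define an increasing bijection of $[0,1]$ by

$$\Psi(t)=t^2\int_0^{\pi/2}\frac{\cos^2\omega}{\sqrt{1-t^2\sin^2\omega}}\,d\omega.$$

**Theorem 1 (Size of the gain from early stopping).** *Under Assumption 1,*

$$\Psi(\rho_1)\le\rho_\infty\le\rho_1.\tag{6}$$

*Both bounds are sharp. Among problems with $\rho_\infty=x\in(0,1)$, the minimum of $\rho_1$ is $x$ and its supremum is $\Psi^{-1}(x)$. This remains true among problems with fixed run length, a calibrated predictor, and a constant interior allocation.*

Thus the performance of one-checkpoint policies limits what any history-dependent policy can achieve, whatever the run length. The endpoint $\rho_1=1$ yields the following criterion.

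**Corollary 1 (When early stopping helps).** *Under Assumption 1, no policy improves on task selection if and only if there is a multiplier $\lambda$ such that, almost surely,*

$$\begin{aligned}
r_s&\ge\lambda\widetilde Q^2k_s&&\text{on }\{\widetilde Q>\epsilon\},\text{ for every }s<T,\\
\mathbb E[r_0-r_\tau\mid\mathcal H_0]&\le\lambda\epsilon^2\,\mathbb E[k_0-k_\tau\mid\mathcal H_0]&&\text{on }\{\widetilde Q=\epsilon\},\text{ for each stopping time }\tau\le T.
\end{aligned}\tag{7}$$

For an interior allocation, $\lambda\widetilde Q^2=r_0/k_0$, so (7) says that (2) fails. This recovers the criterion of Anonymous (2026).

The margin by which (2) holds also controls the gain. Write $\bar r_\tau=\mathbb E[r_\tau\mid\mathcal H_0]/r_0$ and $\bar k_\tau=\mathbb E[k_\tau\mid\mathcal H_0]/k_0$. For stopping times $\tau\le T$ with $\bar r_\tau\le\bar k_\tau$ almost surely, put

$$S_\tau=\frac{\mathbb E\Big[\sqrt{r_0k_0}\Big\{\sqrt{\bar r_\tau\bar k_\tau}+\sqrt{(1-\bar r_\tau)(1-\bar k_\tau)}\Big\}\Big]}{\mathbb E\sqrt{r_0k_0}},\qquad S=\inf_\tau S_\tau.$$

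Then $S<1$ exactly when (2) holds.

**Corollary 2 (Quantitative ratio test).** *Under Assumption 1 with an interior allocation, $\rho_\infty\ge\Psi(S)$. Conversely, $\rho_\infty\le S_\tau$ whenever*

$$q_1=\frac{\widetilde Q}{S_\tau}\sqrt{\frac{1-\bar r_\tau}{1-\bar k_\tau}},\qquad q_2=\frac{\widetilde Q}{S_\tau}\sqrt{\frac{\bar r_\tau}{\bar k_\tau}}$$

*lie in $[\epsilon,1]$ almost surely, with $0/0$ read as one.*

We next allow any number of checkpoints.

**Theorem 2 (Price of $m$ checkpoints).** *Let $m\ge1$ and $x\in(0,1)$.*

*(a) Under Assumption 1, $\rho_\infty\le\rho_m\le\Phi_m(\rho_\infty)$. Both bounds are sharp in the sense of Theorem 1.*

*(b) With $h=\pi/(2m+2)$,*

$$\Phi_m(x)\le\min\Big\{x+(1+x)\Big(\frac{\tan h}h-1\Big),\ 2x^{m/(m+1)}\Big\}.\tag{8}$$

*The exponent $m/(m+1)$ is optimal as $x\to0$.*

*(c) With $\Lambda(A)=\int_0^\infty(1+Ay^2+y^4)^{-1/2}dy$,*

$$\lim_{m\to\infty}m^2\{\Phi_m(x)-x\}=\min_{A>-2}\frac{(2+Ax)\Lambda(A)^2}6.\tag{9}$$

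The sharpness examples in (a) have deterministic error and cost curves. History dependence, heterogeneous tasks, miscalibration and binding probability bounds therefore never worsen the worst case.

**Remark 1 (Full score variance).** Suppose $\mathbb Er_0\le\operatorname{Var}Y$, so the initial prediction is at least as accurate as the constant $\mathbb EY$. Then both theorems also hold when $\rho_m$ is defined using $\operatorname{Var}\psi$ in place of $V$.

## 5 Numerical implications

Write $g_m=1-\rho_m^2$ for the fraction of variance saved. Theorem 1 gives the following ceilings, rounded upward.

| Best saving with one checkpoint | 1% | 10% | 50% |
|---|---|---|---|
| Ceiling for all policies | 4.2% | 28.3% | 82.1% |

For large gains, $\Psi(t)\ge\pi t^2/4$ gives

$$\frac{V_0}{V_\infty}\le\frac{16}{\pi^2}\Big(\frac{V_0}{V_1}\Big)^2.$$

The constant is optimal because $\Psi(t)\sim\pi t^2/4$ as $t\to0$.

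For small gains, let $F(t)$ be the complete elliptic integral of the first kind with modulus $t$. The classical relations $\Psi'(t)=tF(t)$ and $F(t)\sim\frac12\log\frac1{1-t}$ as $t\to1$ give $g_\infty\le(\frac12+o(1))g_1\log(1/g_1)$, again with the optimal constant. By (8), ten checkpoints always achieve $\rho_{10}\le\rho_\infty+0.014$.

Like the proposition they strengthen, these results compare oracle policies for the ACES score with a fixed predictor. They do not account for the cost of learning a policy. We also have no closed form for $\Phi_m$ when $m\ge2$.

## A Connection to existing literature

**Randomized stopping of expensive runs.** The model, the score, its variance formula and the ratio test come from Anonymous (2026), which is the closest work. Prangle (2014) randomly abandons simulations in approximate Bayesian computation. Feldman and Romano (2026) learn continuation probabilities for multi-turn evaluation and prove coverage and budget guarantees. Our results instead compare the best variances of whole policy classes.

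**Optimal truncation in Monte Carlo.** The score is a history-dependent version of the coupled-sum estimator of Rhee and Glynn (2015). They optimize truncation laws that are independent of the trajectory, and Kahalé (2019) describes the optimum by a convex hull. The pooling step in Appendix B.2 is the isotonic pooling behind those results.

**Reverse data processing.** The logarithmic loss from quantization appears in Bhatt et al. (2021) and Pensia et al. (2022), and is extended by Kazemi et al. (2025). For discrete laws, Corollary 3.4 of Pensia et al. gives, in our notation,

$$1-N\le1800\max\Big\{1,\frac{\log(2/(1-N))}{m+1}\Big\}(1-N_m),$$

and they show that its order is tight. Our identity $\Phi_1=\Psi^{-1}$ replaces the one-bit case by the exact curve.

**Classical ingredients.** Averaging over a one-parameter family of approximations is a device from polygonal approximation (Schneider, 1971). The levels in Appendix B.4 are randomly shifted nodes of Zolotarev type, and (15) is a form of the addition theorem for elliptic integrals (Akhiezer, 1990). The lower bound in (9) uses high-resolution quantization theory (Graf and Luschgy, 2000).

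## B Proofs of the main results

### B.1 Rounding within the probability bounds

The functional $N_m$ is an infimum of weakly continuous linear functionals, so it is concave and upper semicontinuous. Also $N\le N_m\le1$. Hence the supremum in (4) is attained, $\Phi_m$ is concave and nondecreasing, and $x\le\Phi_m(x)\le1$. Both functionals are invariant under $z\mapsto1-z$, so a maximizer can be taken symmetric.

Fix $x\in(0,1)$ with $t=\Phi_m(x)<1$. A supporting line at $x$ gives $a,b$ with

$$N_m(\pi)\le aN(\pi)+b\quad\text{for all }\pi,\qquad ax+b=t.\tag{10}$$

Evaluating the line at $0$ and $1$ gives $b\ge0$ and $a+b\ge1$. Since $t<1$, we have $a>0$. Set

$$\theta=ax/t,\qquad\alpha=at/x,\qquad\beta=bt.\tag{11}$$

Then $1-\theta=b/t$, $\alpha\theta=a^2$, and $\beta(1-\theta)=b^2$. By Cauchy–Schwarz, $\alpha+\beta\ge(a+b)^2\ge1$.

**Lemma 1.** *For any finite family of pairs $(v_i,c_i)\in[0,\infty)^2$,*

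$$\inf_{w:\ w_0\le t\le w_m}\ \sum_i\min_j\Big(\frac{v_i}{w_j}+c_iw_j\Big)\le\sum_i\{2a\sqrt{v_ic_i}+b(v_i+c_i)\}.$$

*Proof.* By homogeneity, it suffices to prove (10) for a given law $\pi$ using only the restricted codebooks. Let $\pi^*$ be a symmetric maximizer for $\Phi_m(x)$. Applying (10) to $(1-\delta)\pi^*+\delta\pi$ gives a codebook $w$ with

$$(1-\delta)\int\ell_w\,d\pi^*+\delta\int\ell_w\,d\pi\le(1-\delta)t+\delta\{aN(\pi)+b\}+\delta^2.$$

The first integral is at least $t$ and the second is nonnegative. Therefore

$$\int\ell_w\,d\pi\le aN(\pi)+b+\delta,\qquad\int\ell_w\,d\pi^*\le t+O(\delta).$$

Let $j(z)$ attain $\ell_w(z)$. Write $\int\ell_w\,d\pi^*=I+J$, where $I=\int z/w_{j(z)}\,d\pi^*$ and $J=\int(1-z)w_{j(z)}\,d\pi^*$. Rescaling the codebook shows that $I/\eta+\eta J\ge t$ for every $\eta>0$, so $2\sqrt{IJ}\ge t$. Hence $I,J\to t/2$ as $\delta\to0$.

Since $\pi^*$ has mean $1/2$, we have $w_0\le2J$ and $1/w_m\le2I$. Multiply $w$ by $\min\{1,t/(2J)\}$. This changes $\ell_w$ by a factor tending uniformly to one. The new codebook has $w_0\le t$ and $w_m\ge1/t-o(1)\ge t$ for small $\delta$. ∎

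**Lemma 2.** *For the same families, and any $q_i,\tilde q\in[\epsilon,1]$,*

$$\inf_{\epsilon\le u_0\le\cdots\le u_m\le1}\sum_i\min_j\Big(\frac{v_i}{u_j}+c_iu_j\Big)\le\sum_i\Big[v_i\Big(\frac\alpha{q_i}+\frac\beta{\tilde q}\Big)+c_i\{\theta q_i+(1-\theta)\tilde q\}\Big].$$

*Proof.* Split a pair with $v<\epsilon^2c$ into $(v,v/\epsilon^2)$ and $(0,c-v/\epsilon^2)$. Both parts prefer $u_0$. Split a pair with $v>c$ into $(c,c)$ and $(v-c,0)$. Both parts prefer $u_m$. If the parts inherit $q_i$, neither side of the inequality changes.

Given $w$ with $w_0\le t\le w_m$, take $u_j=\operatorname{clip}_{[\epsilon,1]}(\tilde qw_j/t)$. We bound the loss of each pair by a constant plus $\min_j(v'/w_j+c'w_j)$, where $(v',c')$ does not depend on $w$.

- If $\epsilon^2c\le v\le c$, the function $v/u+cu$ has a minimizer in $[\epsilon,1]$, so clipping cannot increase it. Use the constant $0$ and $(v',c')=(vt/\tilde q,\ c\tilde q/t)$.
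- For a pair $(0,c)$, the condition $w_0\le t$ gives $u_0\le\epsilon+(\tilde q-\epsilon)w_0/t$. Use the constant $c\epsilon$ and $(v',c')=(0,\ c(\tilde q-\epsilon)/t)$.
- For a pair $(v,0)$, the condition $w_m\ge t$ gives $1/u_m\le1+(1/\tilde q-1)t/w_m$. Use the constant $v$ and $(v',c')=(vt(1/\tilde q-1),\ 0)$.

Apply Lemma 1 to all the primed pairs together. Including the constants, the three types contribute respectively

$$2a\sqrt{vc}+\frac{\beta v}{\tilde q}+(1-\theta)c\tilde q,\qquad c\{\theta\epsilon+(1-\theta)\tilde q\},\qquad v\Big(1-\beta+\frac\beta{\tilde q}\Big).$$

The claim follows from $2a\sqrt{vc}\le\alpha v/q_i+\theta cq_i$, from $\epsilon\le q_i$, and from $1-\beta\le\alpha\le\alpha/q_i$. ∎

### B.2 Proof of Theorem 2(a) and Remark 1

**Reduction to a price for cost.** Keep the constants in (11). We will show that

$$V_m\le\alpha V_\infty+\beta V_0.\tag{12}$$

The pairs $(K,V)$ of mixtures form a convex set, and $Q\equiv\epsilon$ has $K<\bar B$. Lagrange duality under Slater's condition therefore gives

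$$V_m=\max_{\lambda\ge0}\ \inf_{Q'}\{V(Q')+\lambda(K(Q')-\bar B)\},\tag{13}$$

where $Q'$ ranges over $m$-checkpoint policies. At $\lambda=0$ the infimum is $\mathbb Er_0\le V_\infty\le\alpha V_\infty+\beta V_0$.

Now fix $\lambda>0$ and a policy $Q$ within budget. Rounding $Q$ down to a finite grid containing $\epsilon$ does not increase its cost. As the grid is refined, the variances converge to $V(Q)$, because the integrand of $V$ in (1) is a finite sum bounded by $1/\epsilon$. We may thus assume that $Q$ takes values $q_1>\cdots>q_n$. It then has the form (3), with $\tau_i$ the first time that $Q_s<q_i$, or $T$ if there is none.

**Pooling.** Condition on $\mathcal H_0$. Choose $1\ge q_1'\ge\cdots\ge q_n'\ge\epsilon$ to minimize

$$\sum_i(\alpha v_i/q_i'+\lambda\theta c_iq_i').$$

Merge consecutive blocks with equal $q_i'$, adding their $v_i$ and their $c_i$. The remaining levels are distinct and can be perturbed separately, so

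$$\alpha v_i\ge\lambda\theta c_iq_i'^2\ \text{ if }q_i'>\epsilon,\qquad\alpha v_i\le\lambda\theta c_iq_i'^2\ \text{ if }q_i'<1.$$

The first inequality gives $v_i\ge0$ for every block except possibly the last. The last block has $v_i\ge0$ because $r_T=0$. Together, the inequalities show that the ratios $v_i/c_i\in[0,\infty]$ of the nonzero pairs decrease with $i$.

**Rounding.** Apply Lemma 2 to the merged pairs $(v_i,\lambda c_i)$, with levels $q_i'$ and $\tilde q=\widetilde Q$. A pair prefers $u'$ to $u<u'$ exactly when $v_i>\lambda c_iuu'$. Assigning each block its best level therefore gives a nonincreasing sequence with at most $m+1$ values. Zero pairs take the level of a neighbor.

We have $\sum v_i=r_0$ and $\sum c_i=k_0$. By the choice of $q'$, the infimum of $\sum_i(v_i/y_i+\lambda c_iy_i)$ over such sequences $y\in[\epsilon,1]^n$, indexed by the original blocks, is at most

$$\sum_i\Big(\frac{\alpha v_i}{q_i}+\lambda\theta c_iq_i\Big)+\frac{\beta r_0}{\widetilde Q}+\lambda(1-\theta)k_0\widetilde Q.$$

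From a fixed countable dense set of such sequences, select the first one within $\delta$ of the infimum. This choice is $\mathcal H_0$-measurable and defines an $m$-checkpoint policy. Taking expectations and letting $\delta\to0$ gives

$$\inf_{Q'}\{V(Q')+\lambda K(Q')\}\le\alpha V(Q)+\beta V_0+\lambda\bar B.$$

Together with (13), this proves (12).

Take $x=\rho_\infty$, which is positive because $V_\infty\ge\mathbb Er_0$. If $\Phi_m(x)=1$, there is nothing to prove. Otherwise

$$\rho_m^2\le\alpha x^2+\beta=t(ax+b)=\Phi_m(x)^2.$$

For Remark 1, note that (12) holds for every $x$ with $\Phi_m(x)<1$. Since $\alpha+\beta\ge1$, it survives adding $\operatorname{Var}Y-\mathbb Er_0\ge0$ to all three variances. Choose $x$ from the shifted variances and conclude in the same way.

**Realizing a quantization problem.** Let $\pi$ have mean $1/2$ and atoms $1>z_1>\cdots>z_T>0$, with masses $\pi_s$. Set $v_s=2z_s\pi_s$ and $c_s=2(1-z_s)\pi_s$. Both sequences sum to one. Put $d_s=\sqrt{v_1+\cdots+v_s}$.

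Let $\mathcal H_0$ be trivial, and let stage $s$ cost $c_s$ and reveal a sign $\sigma_s$. The first sign is uniform. Given the past, $\sigma_{s+1}=\sigma_s$ with probability $(1+d_s/d_{s+1})/2$. Then $p_0=1/2$ and $p_s=(1+\sigma_sd_s)/2$ form a martingale ending at $Y=p_T\in\{0,1\}$. The predictor is calibrated, $r_s=(1-d_s^2)/4$, and

$$\operatorname{Var}\psi=V=\frac14\mathbb E\sum_s\frac{v_s}{Q_{s-1}},\qquad K=\mathbb E\sum_sc_sQ_{s-1},\qquad V_0=\frac1{4\bar B}.$$

An $m$-checkpoint policy takes at most $m+1$ values along each run. By (4), $4V/\eta+\eta K\ge2N_m(\pi)$ for all $\eta>0$, also for mixtures. Hence $4VK\ge N_m(\pi)^2$.

An optimal codebook exists, since there are finitely many assignments of atoms to levels and all $v_s,c_s$ are positive. Its assigned levels are nonincreasing in $s$. Scaled to cost $\bar B$, they attain equality, and they lie in $(\epsilon,1)$ if $\bar B$ and then $\epsilon$ are chosen small enough. The same argument with $T$ levels covers unrestricted policies. Thus $\rho_m=N_m(\pi)$ and $\rho_\infty=N(\pi)$, with the constant interior allocation $\widetilde Q=\bar B$.

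**Sharpness.** Two symmetric atoms give $\rho_m=\rho_\infty=x$ for any $x\in(0,1)$.

For the other bound, start from a symmetric maximizer for $\Phi_m(x)$. Mix in weight $\delta$ of a symmetric law that has a positive density and $N<x$. The mixture has $N<x$ and $N_m\ge(1-\delta)\Phi_m(x)$. Partition $[0,1]$ into short intervals and move the mass of each to its conditional mean. This preserves $N<x$ for a fine enough partition, and it does not lower $N_m$ because every $\ell_w$ is concave.

Finally, mix in an atom at $1/2$ until $N=x$. That atom has $N_m=1$, so by concavity this does not lower $N_m$ either. Realize the resulting law as above and let $\delta\to0$. ∎

### B.3 Proof of Theorem 1

By Theorem 2(a), it suffices to prove $\Phi_1(\Psi(t))=t$ for $t\in(0,1)$.

**A rounding principle.** Suppose that a random codebook with $m+1$ levels contains, for each $y>0$, a level $W(y)$ with

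$$\mathbb EW(y)=ay+b,\qquad\mathbb E[1/W(y)]=a/y+b,\tag{14}$$

where $a,b\ge0$. Taking $y=\sqrt{z/(1-z)}$ gives $\mathbb E\ell_w(z)\le2a\sqrt{z(1-z)}+b$ on $(0,1)$. Fatou's lemma extends this to the endpoints. Integrating gives $\Phi_m(x)\le ax+b$.

**Upper bound.** Let $\Delta(\omega)=\sqrt{1-t^2\sin^2\omega}$, $F=\int_0^{\pi/2}d\omega/\Delta$, and $a=1/(tF)$. Draw $\omega\in(0,\pi)$ with density $1/(2F\Delta)$, and set

$$X=\tan\frac\omega2,\qquad w_0=\frac{1-\Delta}{t(1+\cos\omega)},\qquad w_1=\frac{1+\Delta}{t(1+\cos\omega)}.$$

Direct calculation gives

$$w_0w_1=X^2,\qquad(w_1-w_0)\frac{d\omega}{2F\Delta}=a\,dX,\qquad\frac1{w_1(\omega)}=w_0(\pi-\omega).$$

Put $b=\mathbb Ew_0=\mathbb E[1/w_1]$. Let $W(y)=w_1$ if $X\le y$, and $W(y)=w_0$ otherwise. Then

$$\mathbb EW(y)=b+a\int_0^ydX,\qquad\mathbb E[1/W(y)]=b+a\int_y^\infty X^{-2}dX,$$

which is (14). Pairing $\omega$ with $\pi-\omega$ and using $1-\Delta^2=t^2\sin^2\omega$ gives

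$$b=a\int_0^{\pi/2}\frac{1-\Delta}{\Delta\sin^2\omega}\,d\omega=a\Big(t^2F-\int_0^{\pi/2}\frac{1-\Delta}{\sin^2\omega}\,d\omega\Big).$$

Integration by parts turns the last integral into $\Psi(t)$. Hence $\Phi_1(\Psi(t))\le a\Psi(t)+b=t$.

**Lower bound.** Write $t=\cos\varphi$ with $0<\varphi<\pi/2$, and consider the arc

$$\big(\sin^2u,\ \sin^2(u+\varphi)\big),\qquad0<u<\pi/2-\varphi.$$

Its slope $\cos2\varphi+\sin2\varphi\cot2u$ decreases from infinity to zero. Join $(0,0)$ to $(1,1)$ by a polygon whose other vertices lie on the arc. Its increments $(c_s,v_s)$ have decreasing ratios $v_s/c_s$. Consider the law with mass $(v_s+c_s)/2$ at $v_s/(v_s+c_s)$.

A two-level codebook either assigns all atoms to one level, with loss at least one, or splits them at a vertex. In the second case, the arithmetic–geometric mean inequality bounds its loss below by

$$\sin u\sin(u+\varphi)+\cos u\cos(u+\varphi)=t.$$

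Thus $N_1\ge t$. As the vertices become dense in the arc,

$$N=\sum_s\sqrt{v_sc_s}\longrightarrow\int_0^{\pi/2-\varphi}\sqrt{\sin2u\,\sin(2u+2\varphi)}\,du=\Psi(t).$$

For the last equality, write the radicand as $t^2-\cos^2(2u+\varphi)$ and substitute $\cos(2u+\varphi)=t\sin\omega$. The concave function $\Phi_1$ is continuous on $(0,1)$, so $\Phi_1(\Psi(t))\ge t$. ∎

### B.4 Proof of Theorem 2(b) and (c)

**A family of random codebooks.** Fix $A>-2$, and write $\Lambda=\Lambda(A)$ and $h=\Lambda/(m+1)$. Let $f:[0,\Lambda)\to[0,\infty)$ solve $f'=\sqrt{1+Af^2+f^4}$ with $f(0)=0$. Then $f''=Af+2f^3$. The substitution $y\mapsto1/y$ in the integral defining $f^{-1}$ gives $f(\Lambda-u)=1/f(u)$.

Put $f_1=f(u)$, $f_2=f(u+h)$, $G=f_1f_2$, and $D=f_2^2-f_1^2$. The differential equation gives

$$D'G'=2D\{f_1'f_2'+G(A+f_1^2+f_2^2)\}=DG''.$$

So $D/G'$ is constant, and at $u=0$ it equals $f(h)$. Integrating $D=f(h)G'$ yields

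$$\int_u^{u+h}f^2=f(h)f(u)f(u+h)+\int_0^hf^2,\qquad0\le u<\Lambda-h.\tag{15}$$

Draw $U$ uniformly from $(0,h)$, and set $w_j=f(U+jh)^2$ for $0\le j\le m$. Given $y>0$, choose $u$ with $f(u)f(u+h)=y$. Exactly one point $U+jh$ lies in $[u,u+h)$, and it is uniform there. Let $W(y)$ be its level. Applying (15) at $u$ and at $\Lambda-u-h$ gives (14), with

$$a=\frac{f(h)}h,\qquad b=\frac1h\int_0^hf^2.$$

For $A=2$ we have $f=\tan$, $\Lambda=\pi/2$, and $b=a-1$. This is the first bound in (8). For general $A$, the expansion $f(u)=u+Au^3/6+O(u^5)$ gives

$$\limsup_{m\to\infty}m^2\{\Phi_m(x)-x\}\le(2+Ax)\Lambda(A)^2/6.\tag{16}$$

**The matching lower bound.** Let $\nu(s)=Z^{-1}(A+2\cosh s)^{-3/2}$ on $\mathbb R$, normalized so that $\nu(s)\cosh s$ is a probability density. The mass $\int\nu$ is continuous in $A$. It tends to one as $A\downarrow-2$, since the density concentrates at zero. It is $O(\log A/A)$ as $A\to\infty$. We can therefore choose $A$ with $\int\nu=x$.

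Consider the law of $z=e^s/(2\cosh s)$ under this probability density. It has $N=x$. Writing $s_j=\log w_j$,

$$N_m=\inf_{s_0,\ldots,s_m}\int\min_j\cosh(s-s_j)\,\nu(s)\,ds\ge x+\frac12\inf_{s_0,\ldots,s_m}\int\min_j(s-s_j)^2\nu(s)\,ds.$$

For a density $\nu$ of finite mass and finite third absolute moment, the last infimum is asymptotic to $(\int\nu^{1/3})^3/(12m^2)$ (Graf and Luschgy, 2000, Theorem 6.2).

Substituting $y=e^{s/2}$ gives $\int(A+2\cosh s)^{-1/2}ds=2\Lambda$. Hence $Ax+2=2\Lambda/Z$, and

$$\Big(\int\nu^{1/3}\Big)^3=\frac{8\Lambda^3}Z=4\Lambda^2(2+Ax).$$

Thus $\liminf m^2\{\Phi_m(x)-x\}\ge(2+Ax)\Lambda(A)^2/6$ for this $A$. Since (16) holds for every $A$, (9) follows.

**Large gains.** Put $\xi=x^{-1/(m+1)}$ and $w_j=\xi^{2j-m}$. If $\sqrt{z/(1-z)}\in[w_0,w_m]$, some level is within a factor $\xi$ of it, so $\ell_w(z)\le2\xi\sqrt{z(1-z)}$. Otherwise an extreme level gives $\ell_w(z)\le\sqrt{z(1-z)}+\xi^{-m}$. Hence $\Phi_m(x)\le\xi x+\xi^{-m}=2x^{m/(m+1)}$.

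For optimality of the exponent, take $\delta\le1/2$ and probability vectors $v_s\propto\delta^s$ and $c_s\propto\delta^{m+1-s}$, for $0\le s\le m+1$. The law built from them as in Appendix B.3 has $N\le(m+2)\delta^{(m+1)/2}$. Under any codebook, two atoms $s<s'$ share a level, and their loss is at least $\sqrt{v_sc_{s'}}\ge\delta^{m/2}/2$. Let $\delta\to0$. ∎

### B.5 Proofs of the corollaries

**Corollary 1.** By Theorem 1, $\rho_\infty=1$ if and only if $\rho_1=1$. By (13), this holds exactly when $\widetilde Q$ minimizes $V+\lambda K$ among one-checkpoint policies for some $\lambda\ge0$. Comparison with task-selection policies shows that any such $\lambda$ is a multiplier.

Fix a multiplier and a checkpoint $\tau$. Conditional on $\mathcal H_0$, the objective is

$$\frac{r_0(1-\bar r_\tau)}{q_1}+\frac{r_0\bar r_\tau}{q_2}+\lambda k_0\{(1-\bar k_\tau)q_1+\bar k_\tau q_2\}.$$

It is convex in $(1/q_1,1/q_2)$, so optimality of $q_1=q_2=\widetilde Q$ is a first-order condition. Moving both levels together cannot help, by (5).

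If $\widetilde Q>\epsilon$, every feasible direction is a feasible joint move plus a decrease in $q_2$. The condition is then $\mathbb E[r_\tau-\lambda\widetilde Q^2k_\tau\mid\mathcal H_0]\ge0$. Requiring this for every $\tau$ is equivalent to the first line of (7), as one sees by stopping at its first violation.

If $\widetilde Q=\epsilon$, every feasible direction is a feasible joint move plus an increase in $q_1$. This gives the second line of (7). ∎

**Corollary 2.** For an interior allocation, (5) gives $V_0=(\mathbb E\sqrt{r_0k_0})^2/\bar B$. Consider a one-checkpoint policy conditional on $\mathcal H_0$. If $\bar r_\tau\le\bar k_\tau$, Cauchy–Schwarz in (3) bounds the product of its conditional variance and cost below by

$$r_0k_0\Big\{\sqrt{\bar r_\tau\bar k_\tau}+\sqrt{(1-\bar r_\tau)(1-\bar k_\tau)}\Big\}^2.$$

If $\bar r_\tau>\bar k_\tau$, replacing $\bar r_\tau$ by $\bar k_\tau$ can only lower the variance, since $q_1\ge q_2$. The product is then at least $r_0k_0$, which is the displayed bound with $\tau$ replaced by $T$.

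Applying Cauchy–Schwarz over $\mathcal H_0$ and any mixing gives $\sqrt{VK}\ge S\,\mathbb E\sqrt{r_0k_0}$. Thus $\rho_1\ge S$, and Theorem 1 yields $\rho_\infty\ge\Psi(S)$. Finally, substituting the stated $q_1,q_2$ into (3) gives $K=\bar B$ and $V=S_\tau^2V_0$. ∎
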